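# Sharp Limits on Estimating Gaussian Mixture Entropy with Pairwise Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolchinsky and Tracey introduced a family of estimators of mixture entropy, one for each distance function between components, and left open how far their bounds can be improved. We determine the best worst-case accuracy of this family for mixtures of at most $N$ Gaussians, with arbitrary weights, means and covariances, in a fixed dimension $d$ as $N\to\infty$. We measure accuracy by the bias range, which is the largest overestimate plus the largest underestimate. The smallest range achievable with any distance is
$$\Big(1-\frac1{\lceil d/2\rceil}\Big)\ln N+O_d(\ln\ln N).$$
It is attained by a new smooth, closed-form distance with a parameter tuned to $N$. In the plane the smallest range is $(1+o(1))\ln\ln N$, and the obstruction is a Besicovitch set. On the line the Kullback–Leibler bound is always within 4 nats of the entropy. In general that bound has range $(1-1/d)\ln N+O_d(\ln\ln N)$, which is optimal to leading order among affine-invariant distances. We also find the leading term for the Bhattacharyya bound. Finally, in even dimensions, we show that the first limit applies to every estimator computed from the weights and rotation-invariant pairwise quantities.

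## I. Introduction

Gaussian mixtures are among the most common probability models, and their entropy appears in many objectives for inference and learning, such as the information bottleneck [2]. This entropy generally has no closed form. Monte Carlo sampling can approximate it, but inside an optimization loop a deterministic, differentiable formula is often preferred.

Kolchinsky and Tracey [1] gave a recipe that turns any distance between components into such a formula. The Kullback–Leibler (KL) divergence yields an upper bound on the entropy, and the Bhattacharyya distance (BD) yields a lower bound. The two meet when the components form well-separated clusters. For other mixtures, the bias is guaranteed only to be at most the entropy of the weights, which can be $\ln N$ for $N$ components. Their paper closes by asking for better bounds, or for a proof of optimality within some class.

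In this paper, we answer both parts of that question for worst-case Gaussian mixtures in fixed dimension. The table gives the coefficient of $\ln N$ in the range of possible biases. Every entry is exact.

| Dimension | 1 | 2 | 3 | 4 | 5 | general $d\ge2$ |
|---|---|---|---|---|---|---|
| Bhattacharyya bound | 1/2 | 1/2 | 3/4 | 5/6 | 7/8 | $1-1/(2d-2)$ |
| KL bound | 0 | 1/2 | 2/3 | 3/4 | 4/5 | $1-1/d$ |
| Best affine-invariant distance | 0 | 1/2 | 2/3 | 3/4 | 4/5 | $1-1/d$ |
| Best distance | 0 | 0 | 1/2 | 1/2 | 2/3 | $1-1/\lceil d/2\rceil$ |

Thus no $f$-divergence, and no function of several $f$-divergences, improves on the leading term of the KL bound. Giving up affine invariance halves the effective dimension, and no choice of distance does better. In the plane, the range drops from $\frac12\ln N$ to $\ln\ln N$.

Section II gives definitions, precise statements and earlier work. Section III constructs the new estimator, and Section IV proves its optimality. Section V treats the KL and Bhattacharyya bounds. Section VI gives two mixtures with congruent pairs of components and very different entropies. Section VII draws consequences for mutual information.

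## II. Background and Definitions

Let $X$ have density $p_X=\sum_i c_ip_i$, where $c_i>0$ and the $p_i$ are nondegenerate Gaussians on $\mathbb R^d$, not necessarily distinct. Let $C$ be the component label. We write $H$ for both discrete and differential entropy, and set
$$I:=I(C;X)=H(X)-H(X|C).$$

A *distance* is any function $D(p\|p')\in[0,\infty]$ with $D(p\|p)=0$. It may depend on $d$ and $N$, and no regularity is assumed. The estimator of [1] is
$$\hat H_D:=H(X|C)+\hat I_D,\qquad \hat I_D:=-\sum_i c_i\ln\sum_j c_je^{-D(p_i\|p_j)}.\tag{1}$$
Its bias is $\hat I_D-I$, and both $I$ and $\hat I_D$ lie in $[0,H(C)]$. With $\mathrm{BD}(p\|p'):=-\ln\int\sqrt{pp'}$, it is shown in [1], building on [3, 4], that
$$\hat I_{\rm BD}\le I\le\hat I_{\rm KL}.\tag{2}$$

Taking suprema over all mixtures of at most $N$ Gaussians in $\mathbb R^d$, define the *bias range* $W$ by
$$a(D):=\sup(\hat I_D-I),\qquad b(D):=\sup(I-\hat I_D),\qquad W(D):=a(D)+b(D).\tag{3}$$
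Both $a$ and $b$ lie in $[0,\ln N]$. If $\hat H_D$ is an upper or lower bound, $W$ is its worst-case error. In general, $W/2$ is the worst-case absolute error after the best constant has been added to $\hat H_D$. We call $D$ *affine-invariant* if it is unchanged when one invertible affine map is applied to both arguments.

Throughout, $\ell:=\ln N$, constants in $O(\cdot)$ depend only on $d$, and $N$ is sufficiently large in terms of $d$ unless stated otherwise. We prove the following five statements. For every $d$,
$$\inf_DW(D)=\Big(1-\frac1{\lceil d/2\rceil}\Big)\ell+O(\ln\ell).\tag{4}$$
For $d=2$,
$$\ln\ell-2\ln\ln\ell-O(1)\le\inf_DW(D)\le\ln\ell+O(1).\tag{5}$$
For $d=1$ and every $N$,
$$W(\mathrm{KL})<4.\tag{6}$$
For every $d$ and every affine-invariant $D$,
$$W(D)\ge\Big(1-\frac1d\Big)\ell-O(\ln\ell),\qquad W(\mathrm{KL})=\Big(1-\frac1d\Big)\ell+O(\ln\ell).\tag{7}$$
For every $d$, with $\kappa:=2\max(1,d-1)$,
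$$W(\mathrm{BD})=\Big(1-\frac1\kappa\Big)\ell+O(\ln\ell).\tag{8}$$

Several other approaches are related. Huber et al. [5] and Lee [6] use the overlaps $\int p_ip_j$, and Ding and Ashok [7] adapt pairwise bounds to class labels. Melbourne et al. [8] bound $I$ using the total variation distance from each component to the rest of the mixture. Furuya et al. [9] bound the error of the approximation $I\approx H(C)$ in terms of component separation. Nielsen and Sun [10] obtain univariate bounds by partitioning the line. To our knowledge, earlier work gives neither the worst-case growth of the errors in Equation (2) in fixed dimension, nor a limit that holds for every distance.

We use a few standard tools. For any random index $J$ coupled with $C$, the Gibbs variational principle gives
$$\hat I_D\le \mathrm E\,\mathrm{KL}(P_{J|C}\|c)+\mathrm E\,D(p_C\|p_J).\tag{9}$$
The first term is $I(C;J)$ when $J$ has law $c$. For any densities $q_j$, we have $H(X)\le-\mathrm E\ln\sum_jc_jq_j(X)$. Convexity of log-sum-exp, used as in [1, 4], then gives
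$$I\le-\sum_ic_i\ln\sum_jc_je^{-\mathrm{KL}(p_i\|q_j)}.\tag{10}$$
For any $J$ coupled with $(C,X)$, bounding entropy by cross-entropy with the density proportional to $\sqrt{p_Cp_J}$ gives
$$H(X|C,J)\le-\tfrac12\mathrm E\ln[p_C(X)p_J(X)]-\mathrm E\,\mathrm{BD}(p_C\|p_J).\tag{11}$$

Two further facts are proved in Appendix A. If $Q$ is integer-valued, and $\hat Q\in\mathbb R$ and $\sigma\ge1$ are functions of $Y$, then
$$H(Q|Y)\le\mathrm E\ln(3\sigma)+2\,\mathrm E\ln\big(1+|Q-\hat Q|/\sigma\big).\tag{12}$$
If $g$ is a real Gaussian variable, possibly constant, with $\mathrm Eg^2=1$, then
$$\Pr(|g|\le\varepsilon)=O(\varepsilon),\qquad \mathrm E\big|\ln|g|\big|=O(1).\tag{13}$$

Finally, we fix notation for a pair $p=\mathcal N(\mu,LL^T)$ and $p'=\mathcal N(\mu',L'L'^T)$, where $L,L'$ are lower triangular with positive diagonals. Put
$$M:=L'^{-1}L,\qquad\delta:=L'^{-1}(\mu-\mu'),\qquad\rho_k:=\delta_k^2+(MM^T)_{kk}.$$
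Thus $\rho_k$ is the second moment, under $p$, of the $k$th coordinate of $L'^{-1}(x-\mu')$. Let $A:=\mathbf I+MM^T$ and $\xi:=\delta^TA^{-1}\delta$, and let $e^{\lambda_1},\dots,e^{\lambda_d}$ be the singular values of $M$. The usual closed forms become
$$\mathrm{KL}(p\|p')=-\ln\det M+\tfrac12\sum_k(\rho_k-1),\tag{14}$$
$$\mathrm{BD}(p\|p')=\frac\xi4+\frac12\ln\frac{\det A}{2^d\det M}=\frac\xi4+\frac12\sum_k\ln\cosh\lambda_k.\tag{15}$$
By Cauchy–Schwarz, $1+\rho_k\le A_{kk}(1+\xi)$. Also $A_{kk}\le\det A$, since $A\succeq\mathbf I$. Each $M_{kk}$ is an eigenvalue of $M$, so it lies between the extreme singular values. Hence
$$\tfrac12\ln(1+\rho_k)\le\mathrm{BD}+\tfrac12\ln\det M+O(1),\qquad|\ln M_{kk}|\le2\,\mathrm{BD}+\ln2.\tag{16}$$

## III. An Estimator Based on the Student Distance

### A. Overview

A Gaussian is a chain of linear regressions, in which coordinate $k$ is predicted from the earlier coordinates using $k$ coefficients, including the intercept. Roughly speaking, $m$ samples determine the first $m$ regressions. We keep the quadratic penalty of Equation (14) for these, and use a logarithmic penalty for the rest.

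For an integer $1\le m\le d$ and $0<\nu\le1$, define the *Student distance*
$$S(p\|p'):=-\ln\det M+\sum_{k\le m}\frac{\rho_k-1}2+\sum_{k>m}f(\rho_k),\qquad f(\rho):=\frac{1+\nu}2\ln\frac{\nu+\rho}{\nu+1}.\tag{17}$$
It is smooth in the means and covariances, and it equals KL when $m=d$. Concavity and monotonicity of the logarithm give
$$\tfrac12\ln\rho\le f(\rho)\le\min\Big\{\frac{\rho-1}2,\ \frac{1+\nu}2\ln(1+\rho)\Big\}.\tag{18}$$
Since $\rho_k\ge M_{kk}^2$, it follows that $0\le S\le\mathrm{KL}$. In particular, $S$ is a distance.

### B. Upper Bound on the Entropy

We show that, for any number of components,
$$H(X)\le\hat H_S+(d-m)\ln(3/\nu).\tag{19}$$

Let $q'$ be the law of $\mu'+L'\tau$, where $\tau$ has independent coordinates. The first $m$ are standard normal, and the others have the Student density $e^{-f(t^2)}/Z_\nu$. Splitting the normalizing integral at $|t|=\sqrt\nu$ gives
$$Z_\nu\le2(1+\nu)^{(1+\nu)/2}\nu^{-\nu/2}(1+1/\nu)\le10/\nu.$$
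Because $f$ is concave and $H(p)=\ln\det L+\frac d2\ln(2\pi e)$,
$$\mathrm{KL}(p\|q')\le S(p\|p')+(d-m)\ln\frac{Z_\nu}{\sqrt{2\pi e}}.$$
Substituting into Equation (10) proves Equation (19).

### C. Bound on the Overestimate

From now on, $\nu:=1/\ell$. We show that whenever $m\ge d/2$,
$$\hat I_S\le mI+O(\ln\ell).\tag{20}$$
Since $\hat I_S\le\ell$, this gives $a(S)\le(1-1/m)\ell+O(\ln\ell)$. Equation (19) gives $b(S)=O(\ln\ell)$. Taking $m=\lceil d/2\rceil$ and $m=d$ then proves the upper estimates in Equations (4) and (7).

First, draw $m$ samples $\mathbf X=(X_1,\dots,X_m)$ from the same component, so that $X_t=\mu_C+L_CZ_t$ with independent standard normal $Z_t$. Let $\Theta=\theta(C,\mathbf X)$ be any discrete side information. Draw $J$ as a conditionally independent copy of $C$ given $(\mathbf X,\Theta)$. Then $(J,\mathbf X,\Theta)$ has the same law as $(C,\mathbf X,\Theta)$, so $\theta(J,\mathbf X)=\Theta$ almost surely. Moreover,
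$$\begin{aligned}mI+H(\Theta|\mathbf X)&\ge I(C;\mathbf X,\Theta)\\&\overset{(a)}\ge I(C;J)+H(\mathbf X|J)-H(\mathbf X|C,J)\\&\overset{(b)}\ge I(C;J)+m\,\mathrm E\,\mathrm{BD}(p_C\|p_J).\end{aligned}\tag{21}$$
Step (a) uses the Markov chain $C\to(\mathbf X,\Theta)\to J$ and the chain rule. Step (b) uses $H(\mathbf X|J)=mH(X|C)$ and applies Equation (11) to each sample.

Next, let $G$ be the $m\times m$ matrix whose $t$th row is $(1,Z_{t,1},\dots,Z_{t,m-1})$. Call the sample *regular* if $\|G^{-1}\|\le\ell$ and all $|Z_{t,k}|\le\ell$. The norm of the $t$th column of $G^{-1}$ is the reciprocal of the distance from row $t$ to the span of the other rows. Given those rows, this distance is $|g|$ for a Gaussian $g$ with $\mathrm Eg^2=1$. By Equation (13), the sample is irregular with probability $O(1/\ell)$.

We let $\Theta$ consist of three items:

1. the integers $\lfloor\ell^2Z_{t,k}\rfloor$;
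2. the integers $\lfloor\ell^2\ln(L_C)_{kk}\rfloor$;
3. a symbol equal to $0$ if the sample is regular, and to $C$ otherwise.

The first has entropy $O(\ln\ell)$. The third has entropy at most $\ln2+O(1/\ell)\ln N=O(1)$.

For the second, apply Equation (21) with one sample and no side information. This gives an index $J'$, conditionally independent of $C$ given $X_1$, with $\mathrm E\,\mathrm{BD}(p_C\|p_{J'})\le I\le\ell$. By Equation (16), the guess $\ell^2\ln(L_{J'})_{kk}$ has mean absolute error $O(\ell^3)$. Equation (12) with $\sigma=1$ then bounds the entropy of the second item given $X_1$ by $O(\ln\ell)$. Therefore $H(\Theta|\mathbf X)=O(\ln\ell)$.

It remains to compare $S$ and BD on the pair $(p_C,p_J)$. If the sample is irregular, then $J=C$ and both vanish. Otherwise, put
$$Z_t':=L_J^{-1}(X_t-\mu_J)=\delta+MZ_t.$$
Since the side information agrees, $|Z'_{t,k}-Z_{t,k}|\le\ell^{-2}$ and $|\ln M_{kk}|\le\ell^{-2}$. For $k\le m$, the vector $v=(\delta_k,M_{k1},\dots,M_{k,k-1},0,\dots,0)\in\mathbb R^m$ satisfies
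$$(Gv)_t=Z'_{t,k}-M_{kk}Z_{t,k}=O(1/\ell).$$
Hence $|v|=O(1)$, and $\rho_k=|v|^2+M_{kk}^2=O(1)$. For $k>m$, Equations (16) and (18) give $f(\rho_k)\le(1+\nu)\mathrm{BD}+O(1)$. Thus, in all cases,
$$S(p_C\|p_J)\le(1+\nu)(d-m)\,\mathrm{BD}(p_C\|p_J)+O(1).$$

Since $d-m\le m$, Equations (9) and (21) yield $\hat I_S\le(1+\nu)(mI+O(\ln\ell))$. As $\nu I\le1$, this proves Equation (20).

### D. The Line and the Plane

For $d\le2$ and $m=1$, a different coupling removes the logarithmic term from Equation (20). Number the components so that $(L_i)_{11}$ is nonincreasing. Let $\pi_j(x)$ be the posterior probability of component $j$, and let $F_i(x):=\sum_{j\le i}\pi_j(x)$. Given $C=i$ and $X=x$, draw $J=j\le i$ with probability $\pi_j/F_i$. The pair $(p_C,p_J)$ then has $M_{11}\le1$, and
$$-\mathrm E\ln F_C(X)\le-\int_0^1\ln t\,dt=1.$$

Put $Z:=L_C^{-1}(X-\mu_C)$ and $Z':=L_J^{-1}(X-\mu_J)$. Hardy's weighted inequality [15] states that
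$$\sum_i\pi_i\Big(F_i^{-1}\sum_{j\le i}\pi_jh_j\Big)^2\le4\sum_j\pi_jh_j^2.$$
Apply it with $h_j=(L_j^{-1}(x-\mu_j))_k^2$, average over $x$, and use Cauchy–Schwarz. This gives $\mathrm EZ_k'^2\le2(\mathrm EZ_k^4)^{1/2}=2\sqrt3$.

Equation (9) now gives
$$\begin{aligned}\hat I_S&\le\mathrm E\ln\frac{p_J(X)}{p_X(X)F_C(X)}-I(X;J|C)+\mathrm ES\\&\le I+1+\tfrac12\mathrm E\big(|Z|^2-|Z'|^2\big)+\mathrm E[S+\ln\det M]-I(X;J|C),\end{aligned}\tag{22}$$
where we used $\ln(p_J(X)/p_C(X))=\ln\det M+\frac12(|Z|^2-|Z'|^2)$. Since $\delta_1=Z_1'-M_{11}Z_1$,
$$\mathrm E(\rho_1-Z_1'^2)=\mathrm E\big[M_{11}^2(1+Z_1^2)-2M_{11}Z_1Z_1'\big]\le2+2(2\sqrt3)^{1/2}<5.8.$$
For $d=1$ we have $S=\mathrm{KL}$, so Equation (22) gives $\hat I_{\rm KL}\le I+3.9$. This proves Equation (6).

For $d=2$, there is also the term $\mathrm Ef(\rho_2)$. By Equation (11), the bound on $\mathrm E|Z'|^2$, and Equation (16),
$$I(X;J|C)\ge\mathrm E\big[\mathrm{BD}+\tfrac12\ln\det M\big]-O(1)\ge\tfrac12\mathrm E\ln(1+\rho_2)-O(1).$$
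Since $\nu I(X;J|C)\le1$, Equation (18) gives $\mathrm Ef(\rho_2)\le I(X;J|C)+O(1)$. Equations (19) and (22) therefore show that
$$-\ln(3\ell)\le\hat H_S-H(X)\le O(1).$$
This is the upper estimate in Equation (5).

## IV. Limits for Arbitrary Distances

### A. Overview

Fix a distance $D$, and write $a=a(D)$, $b=b(D)$ and $b^*:=b+\ln(b+2)+2$. We first show that $D$ cannot place many distinguishable Gaussians close to one common Gaussian.

Take any Gaussian $p_0$, and any mixture of at most $N-1$ Gaussians $p_i$ with weights $\omega_i$ and label information $I_\omega$. Then
$$I_\omega-\sum_i\omega_iD(p_i\|p_0)\le b^*.\tag{23}$$
To see this, add $p_0$ with weight $\eta=1/(b+2)$ and multiply the other weights by $1-\eta$. The chain rule gives $I\ge(1-\eta)I_\omega$. Keeping only the term $j=0$ in Equation (1) gives
$$\hat I_D\le\ln(1/\eta)+(1-\eta)\sum_i\omega_iD(p_i\|p_0).$$
So the left side of Equation (23) is at most $(b+\ln(1/\eta))/(1-\eta)\le b^*$.

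Equation (23) forces certain distances to be large. We will assemble the same pairs into mixtures with small entropy, which $\hat H_D$ must then overestimate.

### B. Rank-One Families

Let $m=\lceil d/2\rceil$ and $r=d+1-m\ge m$. For an $m\times r$ matrix $B$, let $p_B$ be the Gaussian law of $(x,y)\in\mathbb R^d$, where
$$x\sim\mathcal N(0,\mathbf I_{r-1}),\qquad\tilde x:=(1,x),\qquad y=B\tilde x+z,\tag{24}$$
and $z\sim\mathcal N(0,\mathbf I_m)$ is independent of $x$. We compare two kinds of families $p_{B+uv^T}$: those in which $u$ varies, and those in which $v$ varies.

Let $R=2^s$, for a positive integer $s$ with $sR^m<N$, and let
$$U:=\{1,\,1+1/R,\,\dots,\,2-1/R\}^m.$$
Let $V\subset\mathbb R^r$ have at most $N$ points. Assume that distinct points of $V$ have Euclidean distance in $[1,R)$, and that every ball of radius $t\ge1$ contains at most $(3t)^m$ of them.

For $u\in U$, let $I_u$ be the label information of the uniform mixture of $\{p_{B+uv^T}:v\in V\}$. It does not depend on $B$, which can be removed by a shear. We show that
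$$a+b^*\ge\ln|V|-\max_{u\in U}I_u-O(1).\tag{25}$$

First, we vary $u$. Fix $B$, a set of scales $\mathcal K\subset\{0,\dots,s-1\}$, and vectors $w_k$ with $2^k\le|w_k|<2^{k+1}$ for $k\in\mathcal K$. Consider the components $p_{B+uw_k^T}$, with any weights $\omega$ on the labels $(k,u)$. An observation reveals
$$y':=y-B\tilde x=ug+z,\qquad g:=w_k\cdot\tilde x.$$

Given the label, $y_1'$ is Gaussian with second moment in $[4^k,17\cdot4^k]$. Guessing $k$ by $\log_2|y_1'|$, we get $H(k|X)=O(1)$ from Equations (12) and (13).

Once $k$ is known, so is $g$. Guess the integer $Ru_j$ by $Ry_j'/g$, and take $\sigma=R/2^k$ in Equation (12). The error divided by $\sigma$ is $2^k|z_j|/|g|$. Given the label, $g$ is Gaussian with second moment $|w_k|^2$, so Equation (13) gives $\mathrm E\ln(1+2^k|z_j|/|g|)=O(1)$. Hence
$$I_\omega\ge H(\omega)+\mathrm E\ln(2^{mk}/R^m)-O(1).$$

Insert this in Equation (23), with $\omega_{k,u}$ proportional to $2^{mk}\exp[-D(p_{B+uw_k^T}\|p_B)]$. Since $|U|=R^m$, we obtain
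$$\sum_{k\in\mathcal K}2^{mk}\,\frac1{|U|}\sum_{u\in U}e^{-D(p_{B+uw_k^T}\|p_B)}=O(e^{b^*}).\tag{26}$$
If all these distances are infinite, the bound is trivial.

Second, we average over $B$, because $D$ need not have any symmetry. The matrices $uv^T$, for $u\in U$ and $v\in V$, generate an additive group isomorphic to some $\mathbb Z^q$. Choose a cube $\mathcal B$ in this group so large that
$$\mathcal B^+:=\{B+uv^T:B\in\mathcal B,\ u\in U,\ v\in V\}$$
has at most $2|\mathcal B|$ elements. Let $\psi(w)$ be the average of $\exp[-D(p_{B+uw^T}\|p_B)]$ over $B\in\mathcal B^+$ and $u\in U$.

At each scale $k$ that occurs among the differences $v-v'$, choose the difference $w_k$ that maximizes $\psi$. Averaging Equation (26) over $\mathcal B^+$ gives $\sum_k2^{mk}\psi(w_k)=O(e^{b^*})$. For each $v'$, at most $6^m2^{mk}$ differences $v-v'$ have scale $k$. Therefore
$$\sum_{v\ne v'}\psi(v-v')=O(e^{b^*}).$$

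Finally, we vary $v$. Draw $B\in\mathcal B$ and $u\in U$ uniformly, and form the uniform mixture of $\{p_{B+uv^T}:v\in V\}$. For fixed $u$ and $v'$, the matrix $B+uv'^T$ is uniform on a subset containing at least half of $\mathcal B^+$. Thus
$$\mathrm E\,e^{-D(p_{B+uv^T}\|p_{B+uv'^T})}\le2\psi(v-v').$$
Jensen's inequality gives $\mathrm E\hat I_D\ge\ln|V|-\ln(1+O(e^{b^*}))$. Since $\hat I_D\le I_u+a$ for each of these mixtures, Equation (25) follows.

### C. Three or More Dimensions

Take $n=\lfloor(N/\ell^2)^{1/m}\rfloor$ and $V=\{1,\dots,n\}^m\times\{0\}^{r-m}$. Let $R$ be the least power of two above $n\sqrt m$. The assumptions of Section IV B hold for large $N$.

The label $v$ is independent of $x$, and it affects only the coordinate of $y-B\tilde x$ along $u$. That coordinate is $|u|\,v\cdot\tilde x$ plus standard normal noise. The Gaussian maximum-entropy bound gives
$$I_u\le\tfrac12\ln\big(1+|u|^2\max_v|v|^2\big)=\ln n+O(1).\tag{27}$$
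Hence $a+b^*\ge(m-1)\ln n-O(1)$. Since $b^*=b+O(\ln\ell)$, this completes the proof of Equation (4). For $d\le2$, its lower estimate is trivial.

### D. The Plane

For $d=2$, we have $m=1$ and $r=2$, and each $v$ describes a line. We use the lines of Schoenberg's version of the Besicovitch construction, in the form given by Keich [13].

Put $n=\lfloor\ell\rfloor$, $T=\ln n$ and $t_k=(2k/n-1)T$. For $\epsilon\in\{0,1\}^n$, define $v_\epsilon$ by
$$v_\epsilon\cdot\tilde x=\sum_{k=0}^{n-1}\epsilon_k2^k(x-t_k).$$
The slopes are distinct integers, so the separation and counting assumptions hold. Let $R$ be the least power of two above $2^n(1+T)$. It exceeds the diameter of $V$, and $sR<N$ for large $N$.

Set $B=0$ and condition on $x\in[t_k,t_{k+1})$. The digits above $k$ carry at most $(n-1-k)\ln2$ nats. The remaining digits contribute to $y$ a term of absolute value at most
$$2\sum_{j\le k}2^j(k-j+1)\frac{2T}n\le\frac{16\cdot2^kT}n.$$
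If $|x|\le T/2$, then $k+1>n/4$, so $2^k\ge n$ for large $n$. By the chain rule and the maximum-entropy bound, the information about $\epsilon$ at such an $x$ is at most
$$(n-1-k)\ln2+\ln\big(1+16\cdot2^kT/n\big)\le n\ln2-\ln(n/T)+O(1).$$

The event $|x|>T/2$ has probability at most $4/T^2$, and there we use the bound $n\ln2$. Averaging over $x$ gives
$$I_u\le\ln|V|-\ln n+\ln\ln n+O(1).$$
Equation (25) now gives $W+\ln(W+2)\ge\ln\ell-\ln\ln\ell-O(1)$. This implies the lower estimate in Equation (5).

## V. The KL and Bhattacharyya Bounds

### A. Optimality of KL among Affine-Invariant Distances

Let $d\ge2$, and let $D$ be affine-invariant. Use the model of Equation (24) with a scalar output, so that $x\in\mathbb R^{d-1}$ and $p_v$ is indexed by $v\in\mathbb R^d$. Let $n=\lfloor(N-1)^{1/d}\rfloor$, and take the uniform mixture over $v\in\{1,\dots,n\}^d$. As in Equation (27), $I\le\ln n+O(1)$.

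A shear gives $D(p_v\|p_{v'})=D(p_w\|p_0)$, where $w=v-v'=(w_0,\dots,w_{d-1})$ and $p_0=\mathcal N(0,\mathbf I)$. Every rotation of $p_w$ is at this same distance from $p_0$. Appendix B shows that some uniform mixture of $n^d$ rotations of $p_w$ has label information at least
$$\sum_{j=0}^{d-1}\ln(1+|w_j|)-O(1).\tag{28}$$
Equation (23) therefore gives
$$e^{-D(p_v\|p_{v'})}\le O(e^{b^*})\prod_j(1+|w_j|)^{-1}.$$

The right side sums over $v'$ to $O(e^{b^*}\ell^d)$. Hence $\hat I_D\ge d\ln n-b^*-O(\ln\ell)$, and $W(D)\ge(d-1)\ln n-O(\ln\ell)$. Since KL is affine-invariant, this completes Equation (7). For $d=1$, the lower estimate is trivial.

### B. The Bhattacharyya Bound

For the upper estimate in Equation (8), let $q'$ be the law of $\mu'+L'\tau$, where $\tau$ has density proportional to $(1+|\tau|^2)^{-(d+\nu)/2}$. The normalizing integral is $O(1/\nu)$. Put $\lambda_+:=\max(0,\lambda_1,\dots,\lambda_d)$. Then
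$$\begin{aligned}\mathrm{KL}(p\|q')&\le\frac{d+\nu}2\ln\Big(1+\sum_k\rho_k\Big)-\sum_k\lambda_k+\ln\ell+O(1)\\&\overset{(a)}\le(d+\nu)\lambda_+-\sum_k\lambda_k+\frac\xi4+\ln\ell+O(1)\\&\overset{(b)}\le(\kappa+2\nu)\,\mathrm{BD}(p\|p')+\ln\ell+O(1).\end{aligned}$$
Step (a) uses $1+\sum_k\rho_k\le(1+\xi)\operatorname{tr}A$. Step (b) uses $d\lambda_+-\sum_k\lambda_k\le\frac\kappa2\sum_k|\lambda_k|$ and Equation (15).

Jensen's inequality gives $\hat I_{tD}\le t\hat I_D$ for $t\ge1$. Equation (10) thus yields
$$I\le\kappa\hat I_{\rm BD}+\ln\ell+O(1).\tag{29}$$
Since $I\le\ell$ and $a(\mathrm{BD})=0$, the upper estimate follows.

For the lower estimate, we use elongated Gaussians through a common point. For $u\in\{1,\dots,n\}^k$, let $\theta_u\in\mathbb R^{k+1}$ be the unit vector along $(n,u)$. The uniform mixture of the Gaussians $\mathcal N(0,\mathbf I+n^2\theta_u\theta_u^T)$ has
$$I=k\ln n-O(1).\tag{30}$$
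Indeed, write $X=ng\theta_u+Z$, with $g$ and $Z$ independent and standard normal, and number the coordinates from $0$. Then
$$\frac{nX_j}{X_0}-u_j=\frac{nZ_j-u_jZ_0}{X_0}.$$
Given $u$, the variance of $X_0$ is at least $n^2/(k+1)$. Equations (12) and (13) give $H(u|X)=O(1)$, which proves Equation (30).

For $d\ge2$, use this mixture with $k=d-1$ and $n=\lfloor(N-1)^{1/k}\rfloor$, and let $p_0=\mathcal N(0,\mathbf I)$. For $d=1$, use the uniform mixture of $\mathcal N(i,1)$ for $1\le i\le n=N-1$, and let $p_0=\mathcal N(0,n^2)$. By Equations (30) and (12), respectively, the label information is $\ell-O(1)$.

In both cases, Equation (15) puts every component at Bhattacharyya distance $\frac12\ln n+O(1)=\ell/\kappa+O(1)$ from $p_0$. Equation (23) completes the proof of Equation (8).

## VI. Mixtures with Congruent Pairs

One might hope to pass the limit in Equation (4) by combining pairwise quantities through a formula other than Equation (1). In even dimensions, this is impossible for rotation-invariant quantities.

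Let $d=2m\ge4$. We construct two uniform mixtures, of $\{p_u\}$ and of $\{p'_u\}$, each with at most $N$ components. For all $u,\bar u$, some orthogonal map carries $(p_u,p_{\bar u})$ to $(p_u',p'_{\bar u})$. Yet the entropies of the two mixtures differ by at least
$$(1-1/m)\ln N-O(1).\tag{31}$$

Write $\mathbb R^d=\mathbb R^{m+1}\oplus\mathbb R^{m-1}$, and take the vectors $\theta_u$ of Section V B with $k=m$ and $n=\lfloor N^{1/m}\rfloor$. Let $P_u$ be the orthogonal projection onto $\operatorname{span}(\theta_u)\oplus\mathbb R^{m-1}$, and set
$$p_u:=\mathcal N(0,\mathbf I+n^2P_u),\qquad p_u':=\mathcal N\big(0,\mathbf I+n^2(\mathbf I-P_u)\big).$$

For $u\ne\bar u$, turn the plane spanned by $\theta_u,\theta_{\bar u}$ through a right angle. Exchange its orthogonal complement in $\mathbb R^{m+1}$, which has dimension $m-1$, with the summand $\mathbb R^{m-1}$. This map sends the ranges of $P_u$ and $P_{\bar u}$ to their respective orthogonal complements, so the pairs are congruent.

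All components of both mixtures have covariance determinant $(1+n^2)^m$. By Equation (30), the first mixture has $I=m\ln n-O(1)$. The covariance of the second mixture is at most $(1+n^2)\mathbf I_{m+1}\oplus\mathbf I_{m-1}$, so it has $I\le\frac12\ln(1+n^2)$. This proves Equation (31).

The two mixtures have the same component entropies, pairwise $f$-divergences, Wasserstein distances and overlaps $\int p_ip_j$. Any estimator computed from such data and the weights has bias range at least the quantity in Equation (31).

This limit is attained, up to $O(\ln\ell)$, by a rotation-invariant distance. Define $\bar S$ by
$$e^{-\bar S(p\|p')}:=\mathrm E_\Gamma\, e^{-S(\Gamma p\|\Gamma p')},$$
where $\Gamma$ is a uniformly random orthogonal map. Equation (20) passes to $\bar S$ by Jensen's inequality. Equation (19) also holds for $\bar S$: average the corresponding densities $q'$ over $\Gamma$ and use convexity of log-sum-exp.

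## VII. Estimating Mutual Information

The quantity $I$ is the mutual information of a channel with at most $N$ inputs and Gaussian outputs. Equations (19) and (20), with $m=\lceil d/2\rceil$ and $\nu=1/\ln N$, give the closed-form bound
$$I\ \le\ \hat I_S+\lfloor d/2\rfloor\ln(3\ln N)\ \le\ \lceil d/2\rceil\,I+O(\ln\ln N).$$
Up to additive terms of the same order, the KL bound overestimates by at most a factor $d$, and the Bhattacharyya bound underestimates by at most a factor $\kappa$.

None of these factors can be reduced. Suppose that a distance satisfies
$$I-o(\ell)\le\hat I_D\le\gamma I+o(\ell)$$
uniformly over mixtures, for a constant $\gamma\ge1$. Then $W(D)\le(1-1/\gamma)\ell+o(\ell)$. Equation (4) forces $\gamma\ge\lceil d/2\rceil$, and Equation (7) forces $\gamma\ge d$ if $D$ is affine-invariant. Equation (8) shows in the same way that $\kappa$ is the best factor in Equation (29).

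## VIII. Discussion

We have found the best worst-case accuracy of pairwise-distance estimators for Gaussian mixtures in each fixed dimension. The optimal bias range is bounded on the line, grows as $\ln\ln N$ in the plane, and is a fixed fraction of $\ln N$ from dimension three onward. That fraction tends to one as the dimension grows.

Several ideas come from earlier work. Posterior resampling and the variational inequalities of Section II are standard. The planar upper bound is an entropy counterpart of Córdoba's use of pairwise intersections to control unions of thin rectangles [12]. The lines in Section IV D are those used to show that his logarithm is necessary [13]. The two kinds of families in Sections IV B and VI are the classical two kinds of mutually adjacent subspaces [14]. Jozsa and Schlienz [11] showed earlier that making all pairs in a quantum ensemble more distinguishable need not increase its entropy.

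Our results concern the worst case at large $N$, and we have not tracked how the constants depend on $d$. The examples use very unequal covariances, so they place no limit on estimators restricted to homoscedastic mixtures. Because of its additive term, Equation (19) need not improve on the KL bound for a particular mixture, although one can always take the smaller of the two.

We have not determined the second-order term in Equation (4) for $d\ge3$. It also remains open whether the leading term of Equation (4) limits all rotation-invariant pairwise estimators in odd dimensions, as it does in even ones.

## Appendix A: Two Elementary Estimates

For Equation (12), the sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. Hence
$$\sum_{q\in\mathbb Z}\big(1+|q-\hat Q|/\sigma\big)^{-2}\le1+2\sigma\le3\sigma.$$
Bounding $H(Q|Y)$ by the cross-entropy with these weights, normalized, gives the claim.

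For Equation (13), let $g$ have mean $\mu$ and variance $s^2=1-\mu^2$. The case $s=0$ is immediate. If $s^2\ge1/2$, the density of $g$ is bounded by a constant. Otherwise $|\mu|>0.7$, and the density on $[-1/2,1/2]$ is at most $s^{-1}e^{-0.02/s^2}=O(1)$. This proves the probability bound. Integrating it controls the negative part of $\ln|g|$, and $\mathrm Eg^2=1$ controls the positive part.

## Appendix B: Mixtures of Rotated Gaussians

We prove Equation (28), where $d\ge2$ and all $|w_j|<n$. Let $Y\sim p_w$, and let $\bar p$ be the average of $p_w$ over uniformly random rotations.

Put $\sigma^2=\sum_{j\ge1}w_j^2$. Consider the plane spanned by the slope direction of $w$ and the $y$ axis. On this plane the covariance of $Y$ is
$$\begin{pmatrix}1&\sigma\\\sigma&1+\sigma^2\end{pmatrix},$$
and on its orthogonal complement the covariance is the identity. The top unit eigenvector has $y$ coordinate at least $1/\sqrt2$ in absolute value. If $\sigma=0$, we choose it along the $y$ axis.

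Let $Y_*$ be the coordinate of $Y$ along this eigenvector. It is independent of the orthogonal part $Y_\perp$. Since the mean of $Y$ is $(0,w_0)$,
$$\operatorname{Var}Y_*\ge1+\sigma^2\ge1+w_1^2,\qquad\mathrm EY_*^2\ge(1+|w|^2)/2.$$

Conditioning on $Y_\perp$ and changing variables from $|Y_*|$ to $|Y|$ gives
$$H(|Y|)\ge H(Y_*)-\ln2+\mathrm E\ln\big(|Y_*|/|Y|\big).$$
Using polar coordinates, then $|Y|\ge|Y_*|$ with $d\ge2$, and finally Equation (13), we get
$$\begin{aligned}H(\bar p)&=H(|Y|)+(d-1)\mathrm E\ln|Y|+O(1)\\&\ge H(Y_*)+(d-1)\mathrm E\ln|Y_*|-O(1)\\&\ge\sum_j\ln(1+|w_j|)-O(1).\end{aligned}$$

Now take $n^d$ independent random rotations of $p_w$, with equal weights. Each has density at most $1$. Condition on the component that generates the observation, and apply Jensen's inequality to the others. The expected mixture entropy is then at least
$$-\int\bar p\ln(n^{-d}+\bar p)=H(\bar p)-\int\bar p\ln\big(1+n^{-d}/\bar p\big).$$

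Let $\varphi(t):=(1+|t|/n)^{-d-1}$ on $\mathbb R^d$. Another application of Jensen's inequality gives
$$\int\bar p\ln\big(1+n^{-d}/\bar p\big)\le-\int\bar p\ln\varphi+\ln\Big(1+n^{-d}\int\varphi\Big)=O(1),$$
because $\mathrm E|Y|=O(n)$ and $\int\varphi=O(n^d)$. Every component has entropy $\frac d2\ln(2\pi e)$, so some choice of rotations satisfies Equation (28).
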